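# What Should a Restart Remember? Exact Minimax Dynamic Regret for Linear Bandits on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a restart should remember in non-stationary linear bandits. Restarted algorithms periodically erase their data, and bounds stated up to constant and logarithmic factors cannot tell whether this loses anything. We answer the question on the high-dimensional Euclidean ball by finding the leading constant of the minimax dynamic regret. Suppose the noise is Gaussian with variance $R^2$, and the parameter may react to past observations but has path-length at most $P_T$. Then the minimax dynamic regret is
$$(c_\star+o(1))\,(RdT)^{2/3}P_T^{1/3},\qquad c_\star=0.9686\ldots,$$
where $c_\star$ is an explicit algebraic number. It is attained by a deterministic algorithm that restarts frequently, keeps a single unit vector across restarts, and updates this vector by James–Stein shrinkage. By contrast, every coordinate-free algorithm that keeps nothing, and restarts with a period of at most the usual order, has a strictly larger constant.

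## 1 Introduction

In stochastic linear bandits, a player repeatedly selects an arm $X_t\in\mathcal X\subseteq\mathbb R^d$ and observes a noisy reward whose mean is linear in the arm. In the non-stationary model of Cheung et al. (2019), this mean is $X_t^\top\theta_t$, and the unknown parameter may travel a total distance $P_T$ in $T$ rounds. Performance is measured by the dynamic regret
$$\text{D-Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}x^\top\theta_t-X_t^\top\theta_t\Big),$$
for which they proved an $\Omega(d^{2/3}T^{2/3}P_T^{1/3})$ lower bound.

Since old data become misleading, an algorithm has to forget. Zhao et al. (2021) showed that the simplest way of forgetting, a periodic restart, gives the same guarantee as the known ones for sliding windows and discounting. Yet a restart discards recent data together with stale data. *Does this cost anything, and if so, how much must be carried across a restart to avoid the cost?*

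Regret rates cannot decide this question, because suitable restarted algorithms already have the optimal rate up to logarithmic factors. We therefore determine the optimal constant. Let
$$s_\star=\frac{\sqrt{37}-5}{2},\qquad c_\star=\left(\frac{3(1-s_\star)^{7/2}}{s_\star^{5/2}}\right)^{1/3}=0.9686\ldots \tag{1}$$
Our first contribution is to prove that on the unit ball, in high dimension and against environments that may react to the past, the minimax dynamic regret is $(c_\star+o(1))(RdT)^{2/3}P_T^{1/3}$. To our knowledge, no exact leading constant was previously known for a bandit problem with a variation budget.

Our second contribution is to show that remembering one direction is enough. The optimal algorithm, SteinRestart, has the following properties.

- Only a unit vector survives each restart. The algorithm is deterministic and uses $O(d)$ memory and $O(d)$ time per round.
- Its exploration follows a simple rule: the squared length of the exploratory part of an arm is two thirds of the squared sine of the current angular error.
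- It attains the exact constant even when $P_T$ is known only up to an arbitrary constant factor.

We complement this by proving that coordinate-free restarts which remember nothing, used at the usual frequency, cannot attain $c_\star$.

Section 2 reviews related work. Section 3 presents the algorithm and the guarantees, Section 4 proves them, and Section 5 concludes. Appendix A contains technical lemmas.

## 2 Related Work

Besbes et al. (2014) studied multi-armed bandits with a variation budget and obtained the optimal rate by restarting Exp3. For linear bandits, optimism has been combined with sliding windows (Cheung et al., 2019), discounting (Russac et al., 2019) and restarts (Zhao et al., 2021). Zhao et al. found that least squares can amplify drift, and corrected the guarantees of all three methods to $\widetilde O(d^{7/8}T^{3/4}P_T^{1/4})$. Wang et al. (2026) improved the dependence on $d$ for discounting.

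The dependence $T^{2/3}P_T^{1/3}$ is attained, up to logarithmic factors, by restarting an adversarial algorithm (Cheung et al., 2022, Remark 4). Wei and Luo (2021) attain it without knowing $P_T$, and Hu et al. (2026) attain it for changing arm sets. These works cover general arm sets, but none identifies a leading constant.

For a fixed parameter, Rusmevichientong and Tsitsiklis (2010) found the order of the regret on the sphere, using a Gaussian prior for the lower bound as we do. Zhang et al. (2025) obtained the minimax order on ellipsoids. Their algorithm, like ours, estimates a norm before deciding how much to explore. Singhvi et al. (2026) computed exact Bayes regret in a stationary Gaussian model whose horizon is proportional to the dimension.

Several of our ingredients are classical. The shrinkage estimator is due to James and Stein (1961), and its blockwise use attains the sharp constant of Pinsker (1980) in nonparametric estimation (Tsybakov, 2009, Chapter 3). Symmetric perturbations of a current action appear in Abernethy et al. (2008) and, on the sphere, in Lumbreras and Tomamichel (2024). Our hard environment repeatedly magnifies the player's estimation error, which resembles the feedback code of Schalkwijk and Kailath (1966).

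## 3 Our Results

We state the model, describe the algorithm, and then give the guarantees.

### 3.1 Problem Setup

**Setting.** The arm set is $\mathcal X=\{x\in\mathbb R^d:\|x\|\le1\}$, where $\|\cdot\|$ is the Euclidean norm. The reward is $r_t=X_t^\top\theta_t+\eta_t$, so the regret of round $t$ is $\|\theta_t\|-X_t^\top\theta_t$. The environment chooses $\theta_t$ using the earlier arms, the earlier rewards and its own randomness. It is *admissible* if, almost surely,
$$\max_t\|\theta_t\|\le S,\qquad \sum_{t=2}^T\|\theta_t-\theta_{t-1}\|\le P_T .$$
Parameter sequences fixed in advance are a special case.

**Assumptions.** Each $\eta_t$ is $\mathcal N(0,R^2)$ and independent of $X_t$, $\theta_t$ and the past. The constants $R,S>0$ are fixed, and $R$ is known. Asymptotic statements refer to any sequence of problems with
$$d/\log T\to\infty,\qquad P_T\to\infty,\qquad d^2P_T/T\to0. \tag{2}$$
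The last condition says that $(dT)^{2/3}P_T^{1/3}$ is sublinear in $T$. We write $D=d-1\ge2$ and
$$g=\Big(\frac{R^2d^2P_T}{T}\Big)^{1/3},\qquad H^*=\frac{R^2d^2}{g^2}=\Big(\frac{RdT}{P_T}\Big)^{2/3}.$$
Thus $g\to0$, $T/H^*\to\infty$, and $gT=H^*P_T=(RdT)^{2/3}P_T^{1/3}$. The quantity $H^*$ is the usual restarting period, which balances $RdT/\sqrt H$ against $HP_T$.

### 3.2 SteinRestart Algorithm

The algorithm proceeds in epochs. Each epoch receives a unit vector $u$, explores around it, and passes a new unit vector to the next epoch. Let $\Pi=I-uu^\top$.

**Sweeps.** Fix an orthonormal basis $v_1,\ldots,v_D$ of $u^\perp$. For $\alpha\in(0,2/3]$ and an integer $k$, the procedure $\mathrm{Sweep}(u,\alpha,k)$ makes $k$ passes through the $2D$ arms $\sqrt{1-\alpha}\,u\pm\sqrt\alpha\,v_i$. Its design matrix is
$$V=\sum_tX_tX_t^\top=2kD(1-\alpha)\,uu^\top+2k\alpha\,\Pi .$$
It returns the least square estimate $\tilde\theta=V^{-1}\sum_t r_tX_t$ and the noise level $\tau=R\sqrt{D/(2k\alpha)}$. We decompose
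$$\tilde\theta=\bar\theta+\zeta,\qquad \bar\theta=V^{-1}\sum_tX_tX_t^\top\theta_t,\qquad \zeta=V^{-1}\sum_t\eta_tX_t .$$
The arms are fixed when the sweep begins. Hence, given the past, $\zeta\sim\mathcal N(0,R^2V^{-1})$ and $\mathbb E\|\Pi\zeta\|^2=\tau^2$.

For general designs, the matrix-weighted average $\bar\theta$ can lie far from every $\theta_t$ (Zhao et al., 2021, Theorem 4). For a sweep, a detour through $\bar\theta$ barely lengthens the path.

**Lemma 1.** *For a sweep occupying rounds $t_0,\ldots,t_1$,*
$$\|\bar\theta-\theta_{t_0}\|+\|\bar\theta-\theta_{t_1}\|\le\Big(1+\frac2k\sqrt{\frac d\alpha}\Big)\sum_{q=t_0}^{t_1-1}\|\theta_{q+1}-\theta_q\| .$$

**Estimator.** We shrink $\tilde\theta$ toward the line spanned by $u$:
$$\hat\theta=(u^\top\tilde\theta)\,u+\lambda\,\Pi\tilde\theta,\qquad \lambda=\Big(1-\frac{\tau^2}{\|\Pi\tilde\theta\|^2}\Big)_+ . \tag{3}$$
The following identity is deterministic, so it holds even when the drift depends on the noise.

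**Lemma 2.** *The estimator (3) satisfies*
$$\|\hat\theta-\bar\theta\|^2=(1-\lambda)\|\Pi\bar\theta\|^2+\lambda\big(\|\Pi\zeta\|^2-\tau^2\big)+(u^\top\zeta)^2 .$$

**Restarted strategy.** Two short pilot steps estimate the squared sine of the angle between $u$ and the parameter. The main sweep uses two thirds of this estimate as its $\alpha$, subject to a small floor. The only tuning parameter is an integer $k_0$. We set
$$\varepsilon=\big\lfloor(d/\log T)^{1/100}\big\rfloor^{-1},\qquad k=k_0/\varepsilon^2,\qquad \nu=R\sqrt{D/(2k)},\qquad f=\varepsilon^9\nu .$$

> **Algorithm 1: SteinRestart.** Start with any unit vector $u$, and repeat the following epoch of $H=2D(k+2k_0)$ rounds.
>
> 1. Play $u$ for $2Dk_0$ rounds, with average reward $\bar r$. If $\bar r<0$, replace $u$ by $-u$. Set $\hat m=|\bar r|+f$ and $\alpha_0=2f/(3\hat m)$.
> 2. Obtain $(\tilde\theta_0,\tau_0)$ from $\mathrm{Sweep}(u,\alpha_0,k_0)$. Set $\hat e^2=(\|\Pi\tilde\theta_0\|^2-\tau_0^2)_+$ and $\hat s=\hat e^2/(\hat e^2+\hat m^2)$.
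> 3. Set $\alpha=\max\{\tfrac23\hat s,\alpha_0\}$, run $\mathrm{Sweep}(u,\alpha,k)$, and compute $\hat\theta$ by (3).
> 4. Replace $u$ by $u'=\hat\theta/\|\hat\theta\|$ (keep $u$ if $\hat\theta=0$), and erase everything else.

The vectors $v_i$ can be generated one at a time from a Householder reflection, which gives the $O(d)$ time and memory bounds.

### 3.3 Theoretical Guarantees

We first bound the regret of SteinRestart and then show that no algorithm has a smaller leading constant.

**Theorem 1.** *Assume (2), and choose $k_0$ so that*
$$\varepsilon^7\le g/\nu\le\varepsilon^6 . \tag{4}$$
*Uniformly over admissible environments, SteinRestart satisfies*
$$\text{D-Regret}_T\le(c_\star+o(1))\,(RdT)^{2/3}P_T^{1/3}$$
*with probability at least $1-1/T$, and hence also in expectation.*

**Remark 1.** Condition (4) asks that $k_0$ lie between $\varepsilon^{16}$ and $\varepsilon^{14}$ times $R^2D/(2g^2)$. This interval contains integers for large $T$. One choice of $k_0$ serves all budgets in a range of ratio $\varepsilon^{-3}\to\infty$. We have not optimized the powers of $\varepsilon$, and the convergence given by our proof is slow.

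**Theorem 2.** *Assume (2). There are admissible environments in which every algorithm has*
$$\mathbb E[\text{D-Regret}_T]\ge(c_\star-o(1))\,(RdT)^{2/3}P_T^{1/3}.$$

**Remark 2.** The following informal calculation explains the constant; the proofs do not rely on it. Suppose $\|\theta\|=\rho$ and the angular error is $\phi$. Exploring at level $\alpha$ gives regret $\rho(1-\sqrt{1-\alpha}\cos\phi)$ per round. Drift at speed $P_T/T$ exactly cancels learning when $\alpha\rho^3\sin^3\phi=2g^3\cos\phi$. Minimizing the regret under this constraint gives $\alpha=\frac23\sin^2\phi$. Maximizing the result over $\rho$ gives $\sin^2\phi=s_\star$, the positive root of
$$(1-s)(1-\tfrac23s)=s^2 . \tag{5}$$

### 3.4 Restarting without Memory

Call an algorithm a *memoryless restart with period $H$* if its arms in each epoch of $H$ rounds depend only on the round index, the observations in that epoch, and fresh randomness. Call it *coordinate-free* if applying an orthogonal map to the earlier arms of the epoch, with rewards unchanged, applies the same map to the conditional law of the next arm.

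RestartUCB (Zhao et al., 2021) has both properties for any regularizer and confidence radius, provided its arbitrary choices are made in a uniformly random frame drawn at each restart.

**Theorem 3.** *Assume (2) and fix $M\ge1$. For every coordinate-free memoryless restart with period $H\le MH^*$, some admissible environment gives*
$$\mathbb E[\text{D-Regret}_T]\ge\Big(c_\star+\frac1{54M}-o(1)\Big)(RdT)^{2/3}P_T^{1/3}.$$

**Remark 3.** An algorithm in this class can be asymptotically optimal only if $H/H^*\to\infty$. SteinRestart is optimal with $H/H^*\to0$, although it keeps only one direction.

## 4 Analysis

This section proves the results in the order in which they were stated.

### 4.1 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Let $V_q=\sum_{t=t_0}^qX_tX_t^\top$. Then $V_q=w_qV+B_q$, where $w_q\in[0,1]$ is the fraction of passes completed and $0\preceq B_q\preceq V/k$. The condition number of $V$ is at most $d/\alpha$. In operator norm,
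$$\|V^{-1}V_q-w_qI\|\le\|V^{-1/2}\|\,\|V^{-1/2}B_qV^{-1/2}\|\,\|V^{1/2}\|\le\frac1k\sqrt{\frac d\alpha}.$$
Summation by parts gives
$$\bar\theta-\theta_{t_1}=\sum_{q=t_0}^{t_1-1}V^{-1}V_q(\theta_q-\theta_{q+1}),\qquad \bar\theta-\theta_{t_0}=\sum_{q=t_0}^{t_1-1}(V^{-1}V_q-I)(\theta_q-\theta_{q+1}).$$
Take norms and add, using $w_q+(1-w_q)=1$. ∎

*Proof of Lemma 2.* Put $x=\Pi\bar\theta$ and $Z=\Pi\zeta$. The error along $u$ is $u^\top\zeta$. The squared error in $u^\perp$ is
$$\|(1-\lambda)x-\lambda Z\|^2=(1-\lambda)\|x\|^2+\lambda\|Z\|^2-\lambda(1-\lambda)\|x+Z\|^2 .$$
By (3), $\lambda(1-\lambda)\|x+Z\|^2=\lambda\tau^2$, whether or not $\lambda=0$. ∎

### 4.2 Proof of Theorem 1

Throughout, $T$ is large, and constants in $O(\cdot)$ depend only on $R$ and $S$. Put $K=\varepsilon^{-10}$ and $\gamma=\varepsilon^{44}$. The definitions and (4) give
$$H\nu^2=(1+o(1))R^2d^2,\qquad \tfrac12\varepsilon^{14}\le H/H^*\le2\varepsilon^{12},\qquad f\le\varepsilon^2g . \tag{6}$$

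**Potential function.** For a unit vector $u$, define
$$s(u,\theta)=1-\frac{(u^\top\theta)^2}{\|\theta\|^2},\qquad a(u,\theta)=\|\theta\|\,s(u,\theta),$$
both equal to zero at $\theta=0$. Let
$$\omega(s)=\frac{1-\sqrt{(1-s)(1-2s/3)}}{s},\qquad \varphi(s)=\frac3{2c_\star^3}\int_{s_\star}^s\omega(x)^3\,dx,$$
and define the potential $\Phi(u,\theta)=\|\theta\|\,\varphi(s(u,\theta))$. By Lemma 7, $\omega$ extends continuously to $[0,1]$ with values in $[5/6,1]$. Hence $0.9\le\varphi'\le1.7$. None of these quantities changes when $u$ is replaced by $-u$.

**Lemma 3.** *The function $\Phi(u,\cdot)$ is $1$-Lipschitz, and $a(u,\cdot)$ is $2$-Lipschitz.*

**One epoch.** Consider a complete epoch. Let $\theta^\circ$ be the parameter in its first round, and $\theta^+$ the parameter in the round following it, with $\theta_{T+1}=\theta_T$. Let $p$ be the path-length between these two rounds. With $u$ taken after Step 1, write
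$$\rho=\|\theta^\circ\|,\quad m=u^\top\theta^\circ,\quad e=\|\Pi\theta^\circ\|,\quad s=s(u,\theta^\circ),\quad a=\rho s .$$
Then $e^2=a\rho$ and $\rho-|m|\le a\le e\le\rho$.

Let $\mathcal G$ be the event that, in every complete epoch, the average noise in Step 1 has absolute value at most $f$, and both sweeps satisfy
$$\big|\|\Pi\zeta\|^2-\tau^2\big|\le\gamma\tau^2,\qquad |u^\top\zeta|\le\gamma\tau,\qquad |\langle\Pi\zeta,\theta^\circ\rangle|\le\gamma\tau e, \tag{7}$$
each with its own $\zeta$ and $\tau$.

Given the past, $D\|\Pi\zeta\|^2/\tau^2$ is $\chi^2_D$. The Step 1 noise, $u^\top\zeta$ and $\langle\Pi\zeta,\theta^\circ\rangle$ are centered Gaussians with variances at most $K^2f^2/D^2$, $2\tau^2/D^2$ and $\tau^2e^2/D$, respectively. By Lemma 6, each condition fails with probability at most $2\exp(-\gamma^2D/8)$. Since $\gamma^2d\ge\varepsilon^{-12}\log T$, a union bound gives $\Pr[\mathcal G]\ge1-1/T$.

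Call the epoch *regular* if $f+Kp\le\varepsilon a$, and put $\beta=2a^2/(3\nu^2)$.

**Lemma 4.** *On $\mathcal G$, the following hold in every complete epoch.*

*(a) Each sweep has average regret $O(a+f+Kp)$, and $u'^\top\theta^+\ge-O(a+f+p)$.*

*(b) There is a number $\Delta\ge0$ such that*
$$\Phi(u',\theta^+)\le\Phi(u,\theta^\circ)-\Delta+(1+O(\varepsilon))p+O(\varepsilon^{13}f).$$

*(c) If the epoch is regular, the main sweep has average regret at most $(1+O(\varepsilon))\,\omega(s)a$, and*
$$\Delta\ge(1-o(1))\,\varphi'(s)\,a\min\{\beta,\varepsilon\}.$$

*Proof of Theorem 1.* Work on $\mathcal G$ and index the complete epochs by $j$. There are at most $T/H=O(\varepsilon^{-14}P_T/g)$ of them. Lemma 3 gives $|\Phi|\le S$, so summing Lemma 4(b) yields
$$\sum_j\Delta_j\le(1+O(\varepsilon))P_T+2S=(1+o(1))P_T. \tag{8}$$
By (6), we also have
$$H\sum_j(f+Kp_j)\le Tf+HKP_T=O(\varepsilon^2gT). \tag{9}$$

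We divide the epochs into three groups.

- In irregular epochs, $a_j<(f+Kp_j)/\varepsilon$. By (9), they contribute $O(\varepsilon gT)$ to $H\sum_ja_j$.
- In regular epochs with $\beta_j>\varepsilon$, Lemma 4(c) gives $a_j\le2\Delta_j/\varepsilon$. They contribute $O(HP_T/\varepsilon)=o(gT)$ to the same sum.
- In the remaining epochs, which form a set $\mathcal I$, Lemma 4(c) and the definition of $\varphi$ give $(\omega(s_j)a_j)^3\le(1+o(1))c_\star^3\nu^2\Delta_j$.

For the third group, Hölder's inequality, (6) and (8) give
$$H\sum_{j\in\mathcal I}\omega(s_j)a_j\le(c_\star+o(1))\,H\Big(\frac TH\Big)^{2/3}(\nu^2P_T)^{1/3}=(c_\star+o(1))\,gT .$$
Apply Lemma 4(c) on $\mathcal I$ and Lemma 4(a) elsewhere. The main sweeps then have total regret at most $(c_\star+o(1))gT$. We have also shown that $H\sum_ja_j=O(gT)$.

Steps 1 and 2 each last at most $\varepsilon^2H$ rounds. Lemma 4(a) bounds the average regret of Step 2. If $u$ is the incoming direction of epoch $j\ge2$, the average regret of its Step 1 is at most
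$$a_j+2(-u^\top\theta_j^\circ)_++2p_j=O(a_j+a_{j-1}+f+p_j+p_{j-1}),$$
by Lemma 4(a) for epoch $j-1$. These steps therefore cost $O(\varepsilon^2gT)$ in total.

The first epoch and a final incomplete epoch cost at most $4SH=o(gT)$. The complement of $\mathcal G$ adds at most $2S$ to the expectation. ∎

We now prove the two lemmas used above.

*Proof of Lemma 3.* The map $\theta\mapsto(|u^\top\theta|,\|\Pi\theta\|)$ is $1$-Lipschitz into the nonnegative quadrant. In polar coordinates $(\rho,\phi)$ on this quadrant, $\Phi=\rho\Psi(\phi)$ with $\Psi(\phi)=\varphi(\sin^2\phi)$. Its squared gradient norm is $\Psi^2+\Psi'^2$.

Let $\phi_\star=\arcsin\sqrt{s_\star}$. Lemma 7 says that $0\le\Psi'(\phi)\le\cos(\phi-\phi_\star)$. Since $\Psi(\phi_\star)=0$, integration gives $|\Psi(\phi)|\le|\sin(\phi-\phi_\star)|$. Hence $\Psi^2+\Psi'^2\le1$. For $a=\rho\sin^2\phi$, the squared gradient norm is $\sin^4\phi+\sin^22\phi\le2$. ∎

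*Proof of Lemma 4.* On $\mathcal G$, Step 1 gives
$$|\hat m-m|\le p+2f,\qquad m\ge-(p+f),\qquad |m|\le\hat m+p,\qquad f\le\hat m\le2S. \tag{10}$$
The noise levels of the pilot sweep and the main sweep satisfy
$$\tau_0^2=\tfrac32K^2f\hat m,\qquad \tau^2=\nu^2/\alpha\le\varepsilon^2\tau_0^2. \tag{11}$$

Since $k_0=R^2D/(2K^2f^2)$ and $\alpha_0\ge f/(3S)$, we have $\sqrt{d/\alpha_0}/k_0=O(K^2/\sqrt d)\le\varepsilon$. Lemma 1 thus gives, for either sweep,
$$\|\bar\theta-\theta^\circ\|+\|\bar\theta-\theta^+\|\le(1+2\varepsilon)p\le2p. \tag{12}$$
Expand $\Pi\tilde\theta=\Pi\theta^\circ+\Pi\zeta+\Pi(\bar\theta-\theta^\circ)$ and use (7). For either sweep, with its own $\tau$,
$$\|\Pi\tilde\theta\|^2-\tau^2=e^2+O(\gamma\tau^2+\gamma\tau e+pe+p\tau+p^2). \tag{13}$$
Finally, the arms of a sweep at level $\alpha$ average to $\sqrt{1-\alpha}\,u$. Its average regret is therefore at most
$$\rho-\sqrt{1-\alpha}\,m+2p. \tag{14}$$

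*Regret of a sweep.* By (10), the expression (14) is at most
$$a+(|m|-m)+\alpha|m|+2p\le\alpha\hat m+O(a+f+p).$$
Both sweeps have $\alpha\hat m\le f+\hat s\hat m$, and $\hat s\hat m\le\min\{\hat m,\hat e^2/\hat m\}$. Equation (13) gives $\hat e^2=O(e^2+p^2+p\tau_0+\gamma\tau_0^2)$. By (11), $\tau_0\le2K\hat m$ and $\gamma\tau_0^2\le f\hat m$. Consequently,
$$\hat s\hat m=O\big(\min\{\hat m,e^2/\hat m\}+f+Kp\big).$$
The last minimum is at most $4a$ if $\hat m\ge\rho/4$, and at most $e\le2a$ if $e\ge\rho/2$. In the remaining case $2\hat m\le|m|\le\hat m+p$, so it is at most $p$. This proves the first claim of (a).

*The update.* From now on, $\bar\theta$ and $\lambda$ refer to the main sweep. Put $\bar\rho=\|\bar\theta\|$, $\bar s=s(u,\bar\theta)$ and $\bar a=\bar\rho\bar s$. Lemma 2, (7) and (11) give
$$\|\hat\theta-\bar\theta\|^2\le(1-\lambda)\bar a\bar\rho+2\gamma\tau^2\le(1-\lambda)\bar a\bar\rho+3\varepsilon^{26}f\hat m .$$
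Let $b=\min\{\bar\rho,\|\hat\theta-\bar\theta\|^2/\bar\rho\}$, with $b=0$ if $\bar\rho=0$. Using $\hat m\le\bar\rho+3p+2f$ and $\min\{\bar\rho,x/\bar\rho\}\le\sqrt x$, we obtain
$$b\le(1-\lambda)\bar a+O\big(\varepsilon^{13}(f+p)\big). \tag{15}$$

If $u'^\top\bar\theta<0$, then $\|\hat\theta-\bar\theta\|\ge\bar\rho$ and $b=\bar\rho$. Thus $u'^\top\bar\theta\ge-b$ in all cases. Together with (12), (15) and $\bar a\le a+4p$, this proves the second claim of (a).

Since $\hat\theta$ lies on the line spanned by $u'$, we also have $a(u',\bar\theta)\le b$. Define
$$\Delta=\bar\rho\big[\varphi(\bar s)-\varphi((1-\lambda)\bar s)\big]\ge0 .$$
As $\varphi$ is increasing and Lipschitz, (15) gives $\Phi(u',\bar\theta)\le\Phi(u,\bar\theta)-\Delta+O(\varepsilon^{13}(f+p))$. Lemma 3 and (12) now yield (b).

*Regular epochs.* In a regular epoch, (10) shows that both $m$ and $\hat m$ equal $|m|+O(\varepsilon a)$. Hence $f\hat m\le2\varepsilon a\rho=2\varepsilon e^2$, and (11) gives $\tau\le\tau_0\le Ke$. The error in (13) is therefore $O(\varepsilon e^2)$ for both sweeps. It follows that $\hat s=(1+O(\varepsilon))s$. Moreover,
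$$\frac{\alpha_0}{\frac23\hat s}=\frac f{\hat m}+\frac{f\hat m}{\hat e^2}\le1+O(\varepsilon),$$
so $\alpha=(1+O(\varepsilon))\frac23s$. Substituting this and $|m|=\rho\sqrt{1-s}$ into (14) gives the regret bound in (c).

Next, $e^2/\tau^2=\alpha e^2/\nu^2=(1+O(\varepsilon))\beta$. By (13),
$$\lambda=(1+O(\varepsilon))\frac\beta{1+\beta}\ge(1-O(\varepsilon))\min\{\beta,\varepsilon\}.$$
By (12), $\bar s=(1+O(\varepsilon))s$ and $\bar a=(1+O(\varepsilon))a$. Since
$$\Delta\ge\bar a\,\min\{\lambda,\varepsilon\}\min_{(1-\varepsilon)\bar s\le x\le\bar s}\varphi'(x),$$
the uniform continuity of $\varphi'$ completes the proof of (c). ∎

### 4.3 Proof of Theorems 2 and 3

**The environment.** Let
$$\kappa=\tfrac23s_\star^{5/2}(1-s_\star)^{-1/2}=0.212\ldots,\qquad\text{so that}\qquad c_\star=(2/\kappa)^{1/3}(1-s_\star).$$
Fix a radius $\rho>0$ and a small $h>0$, and put $\delta=\kappa h/2$. Divide time into blocks of $n=\lfloor hR^2d^2/\rho^2\rfloor\ge1$ rounds. The parameter equals $\vartheta_j$ throughout block $j$, starting from $\vartheta_1\sim\mathcal N(0,\rho^2I/d)$.

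Suppose that the posterior of $\vartheta_j$, given the arms and rewards, is $\mathcal N(\mu_j,\Sigma_j)$ at the start of block $j$. At the end of the block it is $\mathcal N(\tilde\mu_j,\tilde\Sigma_j)$, where $\tilde\Sigma_j^{-1}=\Sigma_j^{-1}+R^{-2}\sum_tX_tX_t^\top$. Define the whitened error $W_j$ and an angle $\psi\in[0,\pi/2]$ by
$$W_j=\frac{\tilde\Sigma_j^{-1/2}(\vartheta_j-\tilde\mu_j)}{\sqrt d},\qquad \sin\psi=\frac{\operatorname{tr}\tilde\Sigma_j^{1/2}}{\rho\sqrt d}.$$
The environment turns the parameter toward $W_j$:
$$\vartheta_{j+1}=A\vartheta_j+B\rho W_j,\qquad (A,B)=\begin{cases}\Big(\dfrac{\cos(\psi+\delta)}{\cos\psi},\dfrac{\sin\delta}{\cos\psi}\Big)&\text{if }\psi+\delta<\pi/2,\\[2mm](0,1)&\text{otherwise.}\end{cases} \tag{16}$$
This map is affine, with coefficients determined by the history. The posterior thus stays Gaussian, and
$$\Sigma_{j+1}^{1/2}=A\tilde\Sigma_j^{1/2}+B\rho I/\sqrt d. \tag{17}$$
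The construction requires no knowledge of the player's algorithm.

**Lemma 5.** *There is an absolute constant $C$ such that, for every sufficiently small fixed $h$, the construction is well defined and the following hold uniformly over algorithms, $\rho$, $j$ and $J$.*

*(a) As $d\to\infty$,*
$$\mathbb E\big|\|\vartheta_j\|^2-\rho^2\big|=o(\rho^2),\qquad \mathbb E(\|\vartheta_{j+1}-\vartheta_j\|-\rho\delta)_+=o(\rho).$$

*(b) For large $d$, the expected regret per round in the first $J$ blocks is at least*
$$\rho\Big[1-\Big(\frac1J\sum_{j=0}^{J-1}\min\{jh,s_\star^2\}\Big)^{1/2}-C\sqrt{h+1/J}\Big].$$

*Proof of Theorem 2.* Take $\rho=(1-h)(2/\kappa)^{1/3}g$ and $J=\lfloor T/n\rfloor\to\infty$. Then
$$J\rho\delta=(1+o(1))\frac{T\kappa\rho^3}{2R^2d^2}=(1+o(1))(1-h)^3P_T .$$
By Lemma 5(a) and Markov's inequality, the path-length exceeds $P_T$ with probability $o(1)$.

The vectors $\vartheta_1/\rho$ and $W_j$ have law $\mathcal N(0,I/d)$. By Lemma 6 and (2), they all have norm at most $2$ with probability $1-o(1)$. Since $0\le A\le\cos\delta$ and $0\le B\le1$, we then have $\|\vartheta_j\|\le2\rho/(1-\cos\delta)\le S$ for every $j$.

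To make the environment admissible, freeze the parameter just before either constraint would be violated, using zero throughout if $\|\vartheta_1\|>S$. This changes the interaction with probability $o(1)$. The regret of a round lies in $[0,2\|\theta_t\|]$, and $\mathbb E\|\vartheta_j\|^2\le2\rho^2$. By Cauchy–Schwarz, freezing lowers the expected regret by at most $o(\rho T)$.

Lemma 5(b) now gives expected regret at least
$$(1-h)(2/\kappa)^{1/3}\big(1-s_\star-C\sqrt h-o(1)\big)\,gT .$$
Letting $h\to0$ sufficiently slowly proves the theorem. ∎

*Proof of Theorem 3.* A coordinate-free memoryless restart with period $H$ is also one with any multiple of $H$ as its period. We may therefore assume $MH^*/2\le H\le MH^*$.

Use the same $\rho$ as above and run the construction afresh in each epoch, computing posteriors from that epoch's data only. An epoch contains $J=\lfloor H/n\rfloor=\Theta(M/h)$ blocks, and the parameter stays at $\vartheta_J$ in the leftover rounds.

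The prior is rotation invariant, and both the algorithm and (16) commute with rotations. Hence the direction of $\vartheta_J$ is uniform. At a restart, keep this direction and replace the norm by an independent copy of $\|\vartheta_1\|$. The new parameter is $\mathcal N(0,\rho^2I/d)$ and is independent of the next epoch's noise and randomization. Since the algorithm remembers nothing, Lemma 5 applies in every epoch.

By Lemma 5(a), each change of norm has expected length $o(\rho)$. These changes total $o(\rho T/H)=o(P_T)$, so the environment can be made admissible as before.

For small $h$ and large $T$, we have $s_\star^2\le Jh\le M(2/\kappa)^{2/3}$. Comparing the sum with an integral,
$$\Big(\frac1J\sum_{j=0}^{J-1}\min\{jh,s_\star^2\}\Big)^{1/2}\le\Big(s_\star^2-\frac{s_\star^4}{2Jh}\Big)^{1/2}\le s_\star-\frac{s_\star^3}{4Jh}.$$
The rounds outside the complete blocks of complete epochs form a fraction $O(h)+o(1)$ of the horizon. Letting $h\to0$ gives the leading constant
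$$c_\star+\frac{s_\star^3(\kappa/2)^{1/3}}{4M}=c_\star+\frac{0.0187\ldots}{M}>c_\star+\frac1{54M}.$$
This proves the theorem. ∎

It remains to analyze the environment.

*Proof of Lemma 5.* Dividing parameters and rewards by $\rho$, we may assume $\rho=1$ and $n/R^2\le hd^2$.

*The coefficients.* In the plane, $A(\cos\psi,\sin\psi)+B(0,1)$ is the unit vector at angle $\min\{\psi+\delta,\pi/2\}$. Therefore
$$A^2+2AB\sin\psi+B^2=1,\qquad (1-A)^2-2(1-A)B\sin\psi+B^2\le\delta^2. \tag{18}$$
We also have $0\le A\le\cos\delta$, $\sin\delta\le B\le1$, and
$$A\sin\phi+B\ge\sin(\phi+\delta)\qquad\text{for }\phi\in[0,\pi/2]. \tag{19}$$
In the first case of (16), inequality (19) reduces to $1-\sin\psi\sin\phi\ge\cos\psi\cos\phi$. In the second case it is immediate.

By (17), (18) and induction, $\operatorname{tr}\tilde\Sigma_j\le\operatorname{tr}\Sigma_j\le1$. In particular, $\psi$ is well defined. The same relations give $\|\Sigma_{j+1}^{1/2}-\tilde\Sigma_j^{1/2}\|_F\le\delta$, so $\operatorname{tr}\Sigma_{j+1}\le\operatorname{tr}\tilde\Sigma_j+2\delta$. By the law of total variance,
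$$\sum_{j=1}^J\mathbb E\|\tilde\mu_j-\mu_j\|^2=\sum_{j=1}^J\mathbb E[\operatorname{tr}\Sigma_j-\operatorname{tr}\tilde\Sigma_j]\le1+2J\delta. \tag{20}$$

*Norm and path-length.* Given the history at the end of block $j$, we have $W_j\sim\mathcal N(0,I/d)$. The inner product $\langle\vartheta_j,W_j\rangle$ has conditional mean $\sin\psi$ and conditional variance $(\|\tilde\mu_j\|^2+2\operatorname{tr}\tilde\Sigma_j)/d$. By (18),
$$\|\vartheta_{j+1}\|^2-1=A^2(\|\vartheta_j\|^2-1)+2AB(\langle\vartheta_j,W_j\rangle-\sin\psi)+B^2(\|W_j\|^2-1).$$
Let $\xi_j=\mathbb E|\|\vartheta_j\|^2-1|$. Whenever $\xi_j\le1$, this identity gives $\xi_{j+1}\le\xi_j\cos^2\delta+6/\sqrt d$. For large $d$, induction yields $\xi_j\le6/(\sqrt d\sin^2\delta)$ for all $j$.

Expanding $\|\vartheta_{j+1}-\vartheta_j\|^2$ in the same way gives
$$\mathbb E(\|\vartheta_{j+1}-\vartheta_j\|^2-\delta^2)_+\le\xi_j+6/\sqrt d .$$
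This proves (a). From now on, take $d$ so large that $\xi_j\le h$ and $d\sin^2\delta\ge h^{-2}$.

*Posterior precision.* Let $u_j=\mu_j/\|\mu_j\|$, or any unit vector if $\mu_j=0$. Define the exploration level of block $j$ by
$$\alpha_j=1-\frac1n\sum_{t\in\text{block }j}(u_j^\top X_t)^2 .$$
Starting from $y_1=0$, define $\phi_j\in(0,\pi/2]$ and $y_{j+1}$ by
$$\cot^2\phi_j=y_j+h\alpha_j,\qquad y_{j+1}=\cot^2(\phi_j+\delta)+h^2 .$$
We claim that
$$\operatorname{tr}\Sigma_j^{-1}\le d^2(1+y_j). \tag{21}$$
This holds for $j=1$. Assume it for $j$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\tilde\Sigma_j^{1/2}$. Omitting the largest precision gives
$$\sum_{i<d}\sigma_i^{-2}\le\operatorname{tr}\tilde\Sigma_j^{-1}-u_j^\top\tilde\Sigma_j^{-1}u_j\le d^2(1+y_j+h\alpha_j)=\frac{d^2}{\sin^2\phi_j}.$$
By Lemma 6(c) and (19),
$$\Big(\sum_{i<d}(A\sigma_i+B/\sqrt d)^{-2}\Big)^{-1/2}\ge\frac{A\sin\phi_j+B}{d}\ge\frac{\sin(\phi_j+\delta)}{d}.$$
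The omitted term is $(A\sigma_d+B/\sqrt d)^{-2}\le d/\sin^2\delta\le d^2h^2$. By (17), this proves (21) for $j+1$.

*The cost of maintaining precision.* If $y_j\le4$, Taylor expansion of $\cot^2$ gives $|y_{j+1}-y_j|=O(h)$ and
$$y_{j+1}-y_j\le h\alpha_j-\kappa h\sqrt{y_j}\,(1+y_j)+O(h^2). \tag{22}$$
Since $4\sqrt3\,\kappa>1$, the right side is negative for $y_j\in[3,4]$ and small $h$. Hence $y_j\le4$ for every $j$. Inequality (22) also gives $y_j\le(1+O(h))(j-1)h$.

Let $U(y)=y-\log(1+y)$, so that $U\ge0$, $U(0)=0$ and $U'(y)=y/(1+y)$. By (22),
$$U(y_{j+1})-U(y_j)\le h\Big(\frac{\alpha_jy_j}{1+y_j}-\kappa y_j^{3/2}\Big)+O(h^2).$$
Summing over $j$ gives
$$\frac1J\sum_{j=1}^J\frac{(1-\alpha_j)y_j}{1+y_j}\le\frac1J\sum_{j=1}^JF(y_j)+O(h),\qquad F(y)=\frac y{1+y}-\kappa y^{3/2}. \tag{23}$$
The function $F$ is concave. By the choice of $\kappa$, its derivative vanishes at $y=(1-s_\star)/s_\star$. Its value there is $(1-s_\star)(1-\frac23s_\star)=s_\star^2$, by (5). Since also $F(y)\le y$,
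$$F(y_j)\le\min\{(j-1)h,s_\star^2\}+O(h). \tag{24}$$

*Regret.* The arms of block $j$ are part of the history at its end. The expected reward per round in the block is therefore
$$\frac1n\mathbb E\sum_tX_t^\top\tilde\mu_j\le\mathbb E\big[\sqrt{1-\alpha_j}\,\|\mu_j\|\big]+\mathbb E\|\tilde\mu_j-\mu_j\|. \tag{25}$$
By (21), $\operatorname{tr}\Sigma_j\ge d^2/\operatorname{tr}\Sigma_j^{-1}\ge1/(1+y_j)$. Since $\|\mu_j\|^2+\operatorname{tr}\Sigma_j$ is the conditional second moment of $\vartheta_j$,
$$\mathbb E\big[(1-\alpha_j)\|\mu_j\|^2\big]\le\mathbb E\Big[\frac{(1-\alpha_j)y_j}{1+y_j}\Big]+\xi_j .$$
Average (25) over $j$, and apply Cauchy–Schwarz with (20), (23) and (24). The expected reward per round is at most
$$\Big(\frac1J\sum_{j=0}^{J-1}\min\{jh,s_\star^2\}\Big)^{1/2}+O\big(\sqrt{h+1/J}\big).$$
The optimal arm earns $\mathbb E\|\vartheta_j\|\ge1-\xi_j\ge1-h$. Subtracting proves (b). ∎

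## 5 Conclusion

We determined the minimax dynamic regret of non-stationary linear bandits on the high-dimensional ball, including its leading constant $c_\star=0.9686\ldots$. A frequently restarted algorithm attains this constant by remembering one direction. Coordinate-free restarts that remember nothing, with a period of at most the usual order, do not.

Our lower bounds use an environment that reacts to past observations. For parameter sequences fixed in advance, Theorem 1 still applies, but we do not know whether $c_\star$ is optimal. The exact constants for fixed dimension and for other arm sets also remain open.

## Appendix A Technical Lemmas

The first lemma collects standard Gaussian tail bounds (Wainwright, 2019, Chapter 2) and Minkowski's inequality for a negative exponent (Hardy et al., 1952, Chapter II).

**Lemma 6.**

*(a) If $Z\sim\mathcal N(0,1)$, then $\Pr[|Z|>x]\le2\exp(-x^2/2)$ for $x\ge0$.*

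*(b) For $x\in(0,1)$, $\Pr[|\chi_N^2/N-1|>x]\le2\exp(-Nx^2/8)$. Also, $\Pr[\chi_N^2>4N]\le\exp(-N/2)$.*

*(c) The map $x\mapsto(\sum_ix_i^{-2})^{-1/2}$ is superadditive on vectors with positive entries.*

The second lemma is the inequality that makes the potential $1$-Lipschitz.

**Lemma 7.** *The function $\omega$ extends continuously to $[0,1]$ with values in $[5/6,1]$. With $\phi_\star=\arcsin\sqrt{s_\star}$, every $\phi\in[0,\pi/2]$ satisfies*
$$G(\phi):=3\,\omega(\sin^2\phi)^3\sin\phi\cos\phi\le c_\star^3\cos(\phi-\phi_\star).$$

*Proof.* Put $s=\sin^2\phi$ and $x=\sqrt{(1-s)/(1-2s/3)}\in[0,1]$. Direct substitution gives
$$\omega=\frac{3+2x}{3(1+x)},\qquad \cos\phi=\frac{x}{\sqrt{3-2x^2}},\qquad z:=\cot\phi=\frac{x}{\sqrt{3(1-x^2)}}.$$
The first formula proves the claim about $\omega$.

Let $Q=G/\sin\phi=3\omega^3\cos\phi$. We show that $Q$ is a concave function of $z$. With $N(x)=3+2x+2x^2+2x^3$, differentiation gives
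$$\frac{dQ}{dz}=\frac1{\sqrt3}\Big(\frac{3+2x}{1+x}\Big)^2\cdot\Big(\frac{1-x^2}{3-2x^2}\Big)^{3/2}\cdot\frac{N(x)}{(1+x)^2}.$$
The first factor decreases in $x$. On $(0,1)$, the logarithmic derivatives of the other two factors are
$$\frac{-3x}{(1-x^2)(3-2x^2)}\le-x,\qquad \frac{-4+2x+6x^2+2x^3}{(1+x)N(x)}\le\frac{6x^2}{3(1+x)}\le x .$$
Their sum is nonpositive. Since $z$ increases with $x$, the function $Q$ is concave in $z$.

Bound $Q$ by its tangent line at $z=\cot\phi_\star$ and multiply by $\sin\phi$. This bounds $G$ by the linear combination of $\sin\phi$ and $\cos\phi$ that has the same value and derivative as $G$ at $\phi_\star$. It remains to show that $G(\phi_\star)=c_\star^3$ and $G'(\phi_\star)=0$.

Write $r=\sqrt{(1-s)(1-2s/3)}$. Then
$$G=3(1-r)^3s^{-5/2}(1-s)^{1/2},\qquad \frac{d\log G}{ds}=\frac{5-4s}{2}\Big(\frac1{r(1-r)}-\frac1{s(1-s)}\Big).$$
At $s=s_\star$, equation (5) gives $r=s_\star$. The derivative therefore vanishes, and the value is $c_\star^3$ by (1). ∎
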